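\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\out{{\tt P}_{\tt out}}
\def\cS{\mathcal{S}}
\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\one{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{How Many Retransmissions Does a Moving User Need in a Cache-enabled Poisson Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caching with retransmissions is usually analyzed for independently filled caches and for users that are either static or infinitely mobile. We remove both restrictions in an interference-limited Poisson network with Rayleigh fading, where each small cell stores $L$ out of $K$ uncoded files. Let the popularity be Zipf with a fixed parameter below one. As $L/K$ and the target outage $\epsilon$ tend to zero, the least number of transmissions, over all placements and all mobility independent of the network, is asymptotic to $(K/L)\log(1/\epsilon)/E^*$ for an explicit constant $E^*$. A user moving in a straight line attains this limit at any fixed positive speed. An infinitely mobile user does not: with cache-aware cell selection and pathloss exponent $4$, it needs $\pi^2/4$ times as many transmissions under its best placement. For cache-aware selection and large libraries, we also find the optimum up to constant factors, uniformly over slow speeds and over outage targets below a fixed level. For cache-agnostic selection, we characterize the optimal outage to exponential order for every library size, cache size and speed.
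\end{abstract}

\begin{IEEEkeywords}
Stochastic geometry, coordinated caching, retransmissions, mobility, outage exponent, discrepancy.
\end{IEEEkeywords}

\section{Introduction}
A small cell base station (SCBS) can store only a small part of a content library, so a single request to the nearby caches often fails. The usual remedy is to try again. Each new attempt sees new fading and, if the user has moved, new caches. The number of attempts needed for a given reliability therefore depends jointly on how the user moves and on where the files are stored. Since this number sets the delivery delay, it is natural to ask how small it can be made, and which combination of mobility and placement makes it smallest.

\subsubsection*{Prior work} The relevant literature falls into two groups. The first studies retransmissions and mobility under independent placement. Krishnan, Afshang and Dhillon \cite{KAD}, whose model we adopt, optimized the caching probabilities for $n$ transmissions. They considered a static user and an \emph{infinitely mobile} user, who sees a fresh network in every attempt, and showed that even caching becomes optimal for the latter as $n\to\infty$. Discontinuous transmission was added in \cite{Wen}, and the meta distribution and local delay were studied in \cite{Yang}. Finite mobility appears in \cite{Gong} without caching, in \cite{Jarray} for cached device-to-device networks, and in \cite{KD} for two user positions, where the reported coverage rises with the displacement towards its infinite mobility value.

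The second group optimizes geographic placement for a single attempt. The best independent placement was found in \cite{BG}, and exclusion rules that keep copies of a file apart improve on it \cite{Malak1,Malak2}. To our knowledge, no previous work identifies the optimum over all placements for a user who retransmits while moving at finite speed through a Poisson network.

\subsubsection*{Contributions} We give a lower bound on the outage that holds for every placement and every route independent of the network (Theorem~\ref{th:conv}). Our main result is that, for small $L/K$, a single placement nearly attains its exponent on all routes made of long straight legs, with speeds in a given range and a bounded number of visits to any one place (Theorem~\ref{th:ach}). The exponent does not depend on the speed and exceeds that of infinite mobility, which is therefore not the best case. Two further results treat other regimes. For cache-aware selection, large libraries and slow straight routes, the costs of low speed and of high reliability multiply under independent placement but only add under the best placement (Theorem~\ref{th:slow}). For cache-agnostic selection and straight routes, we obtain the optimal outage to exponential order for every fixed $K$ and $L$ (Theorem~\ref{th:fin}).

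The proofs use several known ideas. The moments of the conditional success probability are from \cite{HS,Meta}. We balance weights by the standard random coloring argument of discrepancy theory \cite{AS}, and the resulting gain is similar in spirit to expurgation in channel coding \cite{Gal}. Our barriers are related to barrier coverage \cite{Kumar} and percolation highways \cite{FDTT}. Sparse sets that come close to every long segment are studied as dense forests \cite{Adi}. Here, in contrast, all $K$ files must share one given random set of sites, and each file must collect its full share of an interference-dependent weight on every route.

\section{System Model}
The SCBSs form a homogeneous Poisson point process (PPP) $\Phi$ in $\R^2$. The model is scale invariant, so we take its density to be $1$. File $i\in\{1,\dots,K\}$ is requested with probability ${\tt P}_{{\rm R}_i}>0$, and each SCBS stores at most $L<K$ files. We write
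\[
b=L/K,\qquad \theta=K\min_i {\tt P}_{{\rm R}_i}\in(0,1].
\]
For Zipf popularity with parameter $\gamma<1$, we have $\theta\ge1-\gamma$ for all $K$.

A \emph{placement} assigns to each $y\in\Phi$ a set $\cC(y)$ of at most $L$ files, fixed in time. It may depend on all of $\Phi$ and on auxiliary randomness. It is \emph{independent} if the sets $\cC(y)$ are i.i.d.\ marks. Our lower bounds need no invariance assumption. Our constructions are periodic rules whose guarantees hold for every starting point, so a uniform random shift makes them stationary.

\subsubsection*{Retransmissions}
The user makes up to $n$ attempts, at positions $x_1,\dots,x_n$ called its \emph{route}. The route is deterministic, or random and independent of $\Phi$ and of the fading. For an independent placement it is also independent of the marks. It is \emph{straight with speed $v$} if $x_k=x+k\mathbf{v}$ with $\|\mathbf{v}\|=v$. In the \emph{infinite mobility} model, each attempt instead sees an independent copy of the network and its caches.

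All SCBSs transmit, the pathloss exponent is $\alpha>2$, and the Rayleigh fading is independent across links and attempts. An attempt succeeds if the serving SCBS holds the file and the signal to interference ratio exceeds $T>0$. Given $\Phi$, the link from $y$ to a user at $x$ meets this threshold with probability
\begin{equation}\label{eq:p}
p(x,y)=\prod_{y'\in\Phi\setminus\{y\}}\Big(1+T\frac{\|x-y\|^\alpha}{\|x-y'\|^\alpha}\Big)^{-1}.
\end{equation}
The omitted factor $y'=y$ equals the constant $(1+T)^{-1}$, so closer SCBSs have larger $p(x,y)$.

\subsubsection*{Cell Selection Policy}
We consider both policies of \cite{KAD}. Under the cache-agnostic policy $\mathcal{P}1$, the closest SCBS serves the user. Under the cache-aware policy $\mathcal{P}2$, the closest SCBS holding the file does. To treat them together, let $\cS(x)$ consist of the SCBS closest to $x$ under $\mathcal{P}1$, and let $\cS(x)=\Phi$ under $\mathcal{P}2$.

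Throughout, $\delta=2/\alpha$, $B(x,r)$ is the disc of radius $r$ about $x$, and $c,C$ in bounds are positive constants that may change from line to line.

\section{Hit Probability}
Call $\omega(x,y)=-\log(1-p(x,y))$ the \emph{weight} of a link. The weight that file $i$ collects along the route is
\begin{equation}\label{eq:Lam}
\Lambda_i=\sum_{k=1}^n\max\{\omega(x_k,y):y\in\cS(x_k),\ i\in\cC(y)\},
\end{equation}
with $\max\emptyset=0$. The attempts are independent given the network, the caches and the route. Hence the outage probability of file $i$ is $O_i=\E e^{-\Lambda_i}$, and the hit probability is $1-\out$ with $\out=\sum_i{\tt P}_{{\rm R}_i}O_i$.

The total weight available at $x$ is $W(x)=\sum_{y\in\cS(x)}\omega(x,y)$. Expanding the logarithm, its mean is
\begin{equation}\label{eq:E}
E^*=\sum_{j\ge1}\frac{M_j}{j},\qquad M_j=\E\sum_{y\in\cS(0)}p(0,y)^j .
\end{equation}
Under $\mathcal{P}1$, $M_j=1/{}_2F_1(j,-\delta;1-\delta;-T)$ \cite{Meta}. The Mecke formula and the generating functional of the PPP give, as in \cite{HS},
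\begin{equation}\label{eq:tail}
\E\sum_{y\in\Phi,\ \|y\|>\rho}p(0,y)^j=\frac{e^{-\pi G_j\rho^2}}{G_j},
\end{equation}
where $G_j=T^\delta\Gamma(1-\delta)\Gamma(j+\delta)/\Gamma(j)$ increases with $j$. Thus under $\mathcal{P}2$ we have $M_j=1/G_j=M_1\delta\int_0^1(1-u)^{j-1}u^{\delta-1}{\rm d}u$, and
\begin{equation}\label{eq:E2}
\frac{E^*}{M_1}=\delta\int_0^1\frac{u^{\delta-1}\log(1/u)}{1-u}\,{\rm d}u=\sum_{j\ge0}\frac{\delta}{(j+\delta)^2}.
\end{equation}
Under both policies, $M_1<E^*<\infty$.

\subsection{Arbitrary mobility}
\begin{theorem}\label{th:conv}
Under either policy, for every $n$, every route and every placement, even one that knows the route,
\[
\out\ \ge\ \theta\,\E\exp\Big(-b\sum_{k=1}^nW(x_k)\Big)\ \ge\ \theta e^{-E^*bn}.
\]
\end{theorem}
\begin{proof}
Each SCBS holds at most $L$ files, so $\sum_i\Lambda_i\le L\sum_kW(x_k)$. Also $\out\ge\theta\,\E[K^{-1}\sum_ie^{-\Lambda_i}]$. Apply Jensen's inequality first to the average over $i$ and then to the expectation, using $\E W(x_k)=E^*$.
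\end{proof}

The two standard modeling assumptions each lead to a stronger bound, with $M_1$ in the role of $E^*$.

\begin{proposition}\label{pr:bench}
Let $bM_1<1$. Under either policy:
\begin{itemize}
\item[(a)] With infinite mobility, every placement has $\out\ge\theta(1-bM_1)^n$.
\item[(b)] With independent placement, every route has $\out\ge\theta(1-b)^{\max(1,\nu)}$ for $\nu=nM_1$. On a straight route of speed $v\le1/2$, this also holds for $\nu=C\big(nv\sqrt{\log(1/v)}+\log(1/v)\big)$, where $C=C(T,\alpha)$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) If $s_i$ is the success probability of file $i$ in one attempt, then $O_i=(1-s_i)^n$ and $\sum_is_i\le LM_1$. Convexity gives the claim.

(b) Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Let $N$ count the SCBSs $y$ such that $y\in\cS(x_k)$ and $p(x_k,y)>U_k$ for some $k$. By \eqref{eq:Lam}, $O_i$ is the probability that none of them holds file $i$. If $b_i$ is the caching probability of this file, then $O_i=\E(1-b_i)^N$, the form used in \cite{BG}. Hence $O_i\ge(1-b_i)^{\max(1,\nu)}$ whenever $\nu\ge\E N$. This bound is convex in $b_i$, and $\sum_ib_i\le L$.

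It remains to bound $\E N$. Clearly $\E N\le nM_1$. On a straight route, count all SCBSs within distance $\rho$ of the traveled segment and use \eqref{eq:tail} for the others. This gives $\E N\le2\rho vn+\pi\rho^2+ne^{-\pi G_1\rho^2}/G_1$. Take $\pi G_1\rho^2=\log(1/v)$.
\end{proof}

\subsection{Straight routes and small outage}
Fix $0<v_0\le v_1<\infty$ and $\mu\ge1$. A \emph{run} is a sequence of consecutive positions that is straight with speed in $[v_0,v_1]$. A deterministic route is \emph{admissible with $m$ legs} if it is a concatenation of $m$ runs and no unit disc contains $x_k$ for more than $\mu$ indices $k$. A straight route with speed in $[v_0,v_1]$ is admissible with $m=1$ and $\mu=1+2/v_0$.

\begin{theorem}\label{th:ach}
Fix either policy and $\eta\in(0,1)$. There are $b_0>0$ and $C<\infty$, depending only on $\eta,v_0,v_1,\mu,T,\alpha$, with the following property. Whenever $L/K\le b_0$, there is a placement such that
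\[
O_i\le C^m\exp\big(-(1-\eta)E^*bn\big)
\]
for every file $i$, all $n$ and $m$, and every admissible route with $n$ positions and $m$ legs.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The placement gives each SCBS three labels, which together select its files. The first is random and ensures that little weight is wasted on nearby copies of the same file. The second depends on the network and divides the weight of every long run almost equally. The third follows a pattern of concentric rings, through which every line passes evenly. The rings make the constants independent of the library size.

Let $n^*(\epsilon,v)$ be the least $n$ for which some placement has $\out\le\epsilon$ on all straight routes of speed $v$.

\begin{corollary}\label{cor:n}
Fix either policy and $v>0$. Let $L/K\to0$ and $\epsilon\to0$ at arbitrary relative rates, with $\log(1/\theta)=o(\log(1/\epsilon))$. Then
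\[
n^*(\epsilon,v)\sim\frac KL\,\frac{\log(1/\epsilon)}{E^*},
\]
and no route and placement need asymptotically fewer transmissions. With infinite mobility, the optimum over all placements is asymptotically $E^*/M_1$ times as large. With independent placement, every route loses at least this factor.
\end{corollary}
\begin{proof}
The first two claims follow from Theorems~\ref{th:conv} and~\ref{th:ach}, and the other lower bounds from Proposition~\ref{pr:bench}. With infinite mobility, even independent caching succeeds in one attempt with probability $bM_1(1+O(b))$ under both policies \cite{KAD}. This matches Proposition~\ref{pr:bench}(a).
\end{proof}

\subsection{Slow users and moderate outage}
Corollary~\ref{cor:n} fixes the speed while $\epsilon\to0$. For a fixed target the speed must matter, since a slow user takes a long time to reach any copy of the file. The next result gives the joint dependence. Define
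\[
\varphi(\epsilon,v)=\log\frac1\epsilon+\frac1v\bigg[\log\Big(e+\frac{1}{v\log(1/\epsilon)}\Big)\bigg]^{-1/2}.
\]

\begin{theorem}\label{th:slow}
Under $\mathcal{P}2$, there are $c,C>0$ depending only on $T$ and $\alpha$ such that, for all $0<v\le1/2$, $0<\epsilon<\theta^2/4$ and $L/K\le b_0(\epsilon,v,T,\alpha)$,
\[
c\,\frac KL\,\varphi(\epsilon,v)\le n^*(\epsilon,v)\le C\,\frac KL\,\varphi(\epsilon,v).
\]
In the same range, every independent placement needs
\[
n\ge c\,\frac KL\,\frac{\log(1/\epsilon)}{v\sqrt{\log(1/v)}}.
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{Libraries of any size}
Under $\mathcal{P}1$, the assumption of a large library can be dropped. Let $p_1(x)$ be the probability \eqref{eq:p} for the SCBS closest to $x$. For a straight route of speed $v$, put
\[
Z_n(v)=\E\prod_{k=1}^n\big(1-p_1(x_k)\big)^{L/K}.
\]
This quantity involves no placement, and it does not depend on the starting point or the direction.

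\begin{theorem}\label{th:fin}
Under $\mathcal{P}1$, fix $K>L\ge1$, the popularities and $v>0$. Every placement has $\out\ge\theta Z_n(v)$ on each straight route of speed $v$. Conversely, for each $n$ there is a placement with $\out\le e^{o(n)}Z_n(v)$ on all such routes.

Moreover, as $v\to\infty$, both the lower and the upper limit in $n$ of $-\frac1n\log Z_n(v)$ tend to
\[
E_\infty=-\log\E\big(1-p_1(0)\big)^b.
\]
This is strictly larger than $-\log(1-bM_1)$, the optimal outage exponent under infinite mobility.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\section{Results and Discussion}
We evaluate the formulas for $\alpha=4$ and $T=0$ dB.
\begin{center}
\begin{tabular}{lccc}
\toprule
Policy & $M_1$ & $E^*$ & $E^*/M_1$\\
\midrule
$\mathcal{P}1$ & $0.56$ & $1.49$ & $2.65$\\
$\mathcal{P}2$ & $2/\pi$ & $\pi/2$ & $\pi^2/4$\\
\bottomrule
\end{tabular}
\end{center}

\subsubsection{Comparison of finite and infinite mobility}
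The last column is the penalty of infinite mobility in Corollary~\ref{cor:n}. Under $\mathcal{P}2$ it does not depend on $T$, by \eqref{eq:E2}. Its cause is that an infinitely mobile user meets copies of a file at independent random times, so no placement can prevent an unlucky user from meeting too few. Along a line, these encounters can be spread evenly.

\subsubsection{Effect of library size}
The gap is already present for $K=2$ and $L=1$, the main example of \cite{KAD}. Under $\mathcal{P}1$, the binomial series gives $E_\infty=-\log\big(1+\sum_{j\ge1}(-1)^j\binom{1/2}{j}M_j\big)\approx0.51$, against $0.33$ for infinite mobility. Thus the optimal exponent of a fast user does not converge to that of an infinitely mobile one.

\subsubsection{Effect of speed}
By Theorem~\ref{th:slow}, for a fixed target and $v\to0$, independent placement loses a factor of order at least $\log(1/\epsilon)$. For a fixed small speed and $\epsilon\to0$, it loses a factor of order at least $1/(v\sqrt{\log(1/v)})$. The gain from coordination is therefore unbounded.

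\subsubsection{Scope}
The results are asymptotic, and the constants in the constructions are large. We make no performance claim for a handful of attempts. We do not treat coded caching or combining across attempts. The exact exponent for a fixed library under $\mathcal{P}2$ remains open.

\section{Conclusions}
For large libraries, small outage and popularities that are not too skewed, we have determined the least number of transmissions that mobility and uncoded caching can jointly achieve in a Poisson network. Constant velocity at any positive speed attains it, while infinite mobility and independent placement each fall short. What helps the straight-line user is that it has few possible routes, so the caches can be balanced for all of them at once.

\appendix
\subsection{Two Tools}
\begin{lemma}\label{le:bal}
Let $Y$ be a finite set and let $1\le l\le q$ be integers. Consider at most $N$ vectors $a\in\R^Y$, each of Euclidean norm at most $\sigma$. One can assign an $l$-element set $\cC(y)\subset\{1,\dots,q\}$ to each $y\in Y$ so that, for all these vectors and all $i\le q$,
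\[
\sum_{y:\,i\in\cC(y)}a_y\ \ge\ \frac lq\sum_ya_y-\sigma\sqrt{\log(2Nq)}.
\]
\end{lemma}
\begin{proof}
Choose the sets independently and uniformly. By Hoeffding's inequality, each of the at most $Nq$ inequalities fails with probability at most $(2Nq)^{-2}$.
\end{proof}
In applications we take the lexicographically first valid assignment. To count the vectors, we use the fact that $t$ hyperplanes in $\R^4$ determine $O(t^4)$ sign patterns \cite[Ch.~6]{Mat}.

\begin{lemma}\label{le:shot}
If $0\le g\le\bar g$ on $\R^2$, then
\[
\P\Big(\sum_{y\in\Phi}g(y)\ge t\Big)\le\exp\Big(\frac{2\int g-t}{\bar g}\Big).
\]
\end{lemma}
\begin{proof}
We have $\E e^{\sum g/\bar g}=\exp\int(e^{g/\bar g}-1)\le e^{2\int g/\bar g}$. Apply Markov's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{th:ach}}
It suffices to prove the bound with $1-5\eta$ in place of $1-\eta$, for $\eta<1/5$. The parameters are chosen in the order $r,q_1,h,R,\kappa,q_2,\ell,u,D$. None of them depends on $K$, $L$, $n$ or the route.

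\emph{Step 1: the random label.}
Give the SCBSs independent uniform labels $\chi_1(y)\in\{1,\dots,q_1\}$. For a label $j$, set $\omega_j(x,y)=\min\{\omega(x,y),r\}$ if $y\in\cS(x)$ and $y$ is the only SCBS with label $j$ in $B(x,r)$. Otherwise set $\omega_j(x,y)=0$. For $z\in h\Z^2$, let $Q_z=z+[0,h)^2$ and
\[
a_j(z,y)=\inf_{x\in Q_z\setminus\Phi}\omega_j(x,y),\qquad A_j(z)=\sum_ya_j(z,y).
\]
At most one term of this sum is nonzero, so $0\le A_j(z)\le r$.

Averaging over the labels, $q_1\E\sum_y\omega_j(0,y)$ equals
\[
\E\sum_{y\in\cS(0)\cap B(0,r)}\min\{\omega(0,y),r\}\Big(1-\frac1{q_1}\Big)^{\Phi(B(0,r))-1}.
\]
By monotone convergence, this tends to $E^*$ as $q_1\to\infty$ and then $r\to\infty$. Almost surely no SCBS lies at $0$ or on the boundary of $B(0,r)$, and the closest SCBS is unique. So $A_j(0)\to\sum_y\omega_j(0,y)$ almost surely as $h\to0$. By bounded convergence, we can fix $r\ge1$, $q_1$ and $h\le1/2$ with
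\begin{equation}\label{eq:mean}
\bar a:=\E A_j(z)\ge(1-\eta)E^*/q_1 .
\end{equation}
From now on, $z_k$ is the grid point with $x_k\in Q_{z_k}$.

\emph{Step 2: the available weight is rarely small.}
We claim that there is $\kappa>0$ such that, for every deterministic set $\cK$ of $s$ indices of an admissible route,
\begin{equation}\label{eq:conc}
\P\Big(\sum_{k\in\cK}A_j(z_k)<(1-\eta)\bar as\Big)\le2e^{-\kappa s}.
\end{equation}
For $R\ge r+2$, let $A_j^R(z)$ be the value of $A_j(z)$ after deleting all SCBSs outside $B(z,R)$. Let $I_R(z)=\sum_{y\in\Phi\setminus B(z,R)}\|y-z\|^{-\alpha}$. For $x\in Q_z$ and $y\in B(x,r)$, the deletion does not affect the conditions in the definition of $\omega_j(x,y)$. By \eqref{eq:p}, it lowers $-\log p(x,y)$ by at most $T(2r)^\alpha I_R(z)$. The map $t\mapsto\min\{-\log(1-e^{-t}),r\}$ is nonincreasing and $e^r$-Lipschitz. Hence, with $C_1=T(2r)^\alpha e^r$,
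\begin{equation}\label{eq:loc}
A_j(z)\le A_j^R(z)\le A_j(z)+C_1I_R(z).
\end{equation}

Put $g(y)=\sum_{k\in\cK}\|y-z_k\|^{-\alpha}\one\{\|y-z_k\|>R\}$. Unit discs contain boundedly many $z_k$, so $g\le C_2R^{2-\alpha}$ and $\int g\le C_2R^{2-\alpha}s$, where $C_2=C_2(\alpha,\mu)$. Lemma~\ref{le:shot} gives
\begin{equation}\label{eq:far}
\P\Big(\sum_{k\in\cK}I_R(z_k)\ge ts\Big)\le\exp\big(s(2-tR^{\alpha-2}/C_2)\big).
\end{equation}
Fix $R$ so that this is at most $e^{-s}$ for $t=\eta\bar a/(2C_1)$.

The variables $A_j^R(z_k)$ lie in $[0,r]$ and have mean at least $\bar a$. Each disc $B(z_k,R)$ meets fewer than $\Delta=\Delta(R,\mu)$ of the others. So $\cK$ splits into $\Delta$ classes, within each of which the variables are independent. As in \cite{Jan}, H\"older's inequality and Hoeffding's lemma bound the moment generating function of the centered sum at $t$ by $\exp(\Delta t^2r^2s/8)$. Therefore
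\[
\P\Big(\sum_{k\in\cK}A_j^R(z_k)<(1-\tfrac\eta2)\bar as\Big)\le\exp\Big(-\frac{\eta^2\bar a^2s}{2\Delta r^2}\Big).
\]
Together with \eqref{eq:loc} and \eqref{eq:far}, this proves \eqref{eq:conc}. Fix an integer $q_2\ge\bar a/\kappa$.

\emph{Step 3: the balanced label.}
We construct a length $\ell$ and labels $\chi_2(y)\in\{1,\dots,q_2\}$, determined by $(\Phi,\chi_1)$, such that all runs of $s\ge\ell$ positions and all labels $j,j'$ simultaneously satisfy
\begin{equation}\label{eq:bal}
\sum_k\sum_{y:\,\chi_2(y)=j'}a_j(z_k,y)\ge\frac1{q_2}\Big(\sum_kA_j(z_k)-\eta\bar as\Big).
\end{equation}
The constants in this step do not depend on $\ell$.

Tile the plane by square blocks of side $\ell$, a large multiple of $h$. Fix a block. A run and a label $j$ define a vector indexed by the SCBSs $y$ in the block, with entries $\sum_ka_j(z_k,y)$. Only the positions within distance $r$ of the block contribute. They are consecutive and number at most $C\ell$. Each entry is at most $r(1+2r/v_0)$, and the entries sum to at most $C\ell$. So the vector has norm at most $C\sqrt\ell$.

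Write these positions as $x+k\mathbf v$, with $k$ starting from $0$. Their grid points are determined by their number and by the sign pattern of $(x,\mathbf v)\in\R^4$ with respect to $O(\ell^2)$ hyperplanes, one for each $k\le C\ell$ and each grid line near the block. Hence only $O(\ell^9)$ different vectors occur. Lemma~\ref{le:bal}, with $l=1$ and $q=q_2$, labels the block with a loss of at most $C\sqrt{\ell\log\ell}$ for each vector.

Do this in every block. A run of $s\ge\ell$ positions comes within distance $r$ of at most $Cs/\ell$ blocks. Its total loss is therefore at most $Cs\sqrt{(\log\ell)/\ell}$, which gives \eqref{eq:bal} for large $\ell$.

\emph{Step 4: the ring label.}
Let $q_3=\lceil1/(bq_1q_2)\rceil$. Let $u>4r$ be a large multiple of $\ell$, let $D$ be a large integer, and put $S=Dq_3u$. Define
\[
f(x)=\frac{{\rm dist}(x,S\Z^2)^2}{S},\qquad\chi_3(y)=\Big\lfloor\frac{f(y)}u\Big\rfloor\bmod q_3 .
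\]
The function $f$ is $\sqrt2$-Lipschitz. The \emph{core} of a label $j''$ is the set where $f\bmod q_3u$ lies in $(j''u+2r,\ (j''+1)u-2r)$. Every SCBS within distance $r$ of this core has $\chi_3=j''$.

We claim that a leg with $s'$ positions contains disjoint runs in this core, each with at least $\ell$ positions, and with at least
\begin{equation}\label{eq:ring}
(1-\eta)s'/q_3-C
\end{equation}
positions in total, where $C$ does not depend on $q_3$.

The leg spans a segment of length $d=(s'-1)v$, where $v$ is its speed. Cut the segment at the boundaries of the Voronoi squares of $S\Z^2$, and at the minimum of $f$ in each square. This gives at most $6+4d/S$ pieces. On each piece, $f=f_0+t^2/S$ for a suitably oriented arc length parameter $t\ge0$.

Call a subinterval of a piece a \emph{period} if $f$ starts there at a value congruent to $j''u+2r$ modulo $q_3u$ and increases by $q_3u$. An increase of at most $q_3u$ takes length at most $\sqrt{Sq_3u}=q_3u\sqrt D$. The periods cover each piece except for two end intervals of at most this length. So their total length is at least
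\[
d\big(1-8/\sqrt D\big)-12q_3u\sqrt D .
\]
The core occupies the initial open subinterval of each period on which $f$ increases by $u-4r$. Since $t$ is a concave function of $f$, this subinterval makes up at least a fraction $(1-4r/u)/q_3$ of the period. Its length $d'$ is at least $(u-4r)/2$, by the Lipschitz bound. It therefore contains at least
\[
\frac{d'}v-1\ \ge\ \Big(1-\frac{2v_1}{u-4r}\Big)\frac{d'}v
\]
positions. Summing over the periods proves the claim for large $u$ and $D$.

\emph{Step 5: the placement.}
Since $q_1q_2q_3L\ge K$, we can assign each file to a triple $(j,j',j'')$ with at most $L$ files per triple. Each SCBS $y$ stores the files assigned to $(\chi_1(y),\chi_2(y),\chi_3(y))$.

Fix a file $i$ with triple $(j,j',j'')$ and an admissible route. Let $\cK$ be the set of indices of all the runs found in Step 4 for $j''$. This set is deterministic, and by \eqref{eq:ring} its size is $s\ge(1-\eta)n/q_3-Cm$.

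Suppose that $k\in\cK$, $a_j(z_k,y)>0$ and $\chi_2(y)=j'$. Then $y$ holds file $i$, lies in $\cS(x_k)$, and has $\omega(x_k,y)\ge a_j(z_k,y)$. For each $k$ there is at most one such $y$. Summing \eqref{eq:bal} over the runs thus gives
\[
\Lambda_i\ge\frac1{q_2}\Big(\sum_{k\in\cK}A_j(z_k)-\eta\bar as\Big).
\]
By \eqref{eq:conc} and $\kappa\ge\bar a/q_2$,
\[
O_i\le2e^{-\kappa s}+e^{-(1-2\eta)\bar as/q_2}\le3e^{-(1-2\eta)\bar as/q_2}.
\]
Take $b_0=\eta/(q_1q_2)$, so that $q_1q_2q_3\le(1+\eta)/b$. With \eqref{eq:mean} and the bound on $s$, we get $O_i\le C^me^{-(1-5\eta)E^*bn}$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:slow}}
Write $\xi=\log(1/\epsilon)>1$ and $t^2=\log(e+1/(v\xi))\ge1$, so that $\varphi=\xi+1/(vt)$. The assumption on $\epsilon$ gives $\log(\theta/\epsilon)\ge\xi/2$. For small $b$, the claim on independent placements then follows from Proposition~\ref{pr:bench}(b).

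\emph{Lower bound.}
Theorem~\ref{th:conv} gives $bn^*\ge\xi/(2E^*)$. For the second term, let $\pi G_1\rho^2=t^2$ and pick a file uniformly at random. The probability that it is stored within distance $\rho$ of the traveled segment is at most $b(2\rho vn+\pi\rho^2)$. By \eqref{eq:tail}, the mean weight it collects from links longer than $\rho$ is at most $bnE^*e^{-t^2}\le E^*bnv\xi$.

If $bnvt\le c$ for a small constant $c$, and $b$ is small, these two quantities are at most $1/4$ and $\xi/8$. By Markov's inequality, $\Lambda_i\le\xi/2$ with probability at least $1/2$. Then $\out\ge\theta\sqrt\epsilon/2>\epsilon$. Hence $bn^*\ge c/(vt)$.

\emph{Upper bound.}
Let $v_*=v_*(T,\alpha)$ be a small constant. For $v\in[v_*,1/2]$, Theorem~\ref{th:ach} gives $bn^*\le C\xi$. So assume $v<v_*$. We build a barrier of good cells for each file.

\emph{Step 1: good cells are common.}
Tile the plane by square cells of side $R\ge11$. For a cell $Q$ with center $z$, let $g_Q(y)=(1+\|y-z\|/R)^{-\alpha}$. There is $g_0=g_0(\alpha)$ with $\sum_Qg_Q\le g_0$ and $\int g_Q\le g_0R^2$. Call $Q$ \emph{good} if
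\[
\Phi(Q)\ge R^2/2\quad\text{and}\quad\sum_{y\in\Phi}g_Q(y)\le12g_0R^2 .
\]
Consider $s$ given cells. They fail the first condition independently, each with probability at most $e^{-R^2/8}$. So at least $s/4$ of them fail it with probability at most $2^se^{-R^2s/32}\le16^{-s}$. By Lemma~\ref{le:shot}, at least $s/4$ fail the second with probability at most $e^{-R^2s}\le16^{-s}$.

Call two cells adjacent if they share a side or a corner. At most $8^s$ self-avoiding paths of $s$ cells start at a given cell. With probability at least $1-2^{1-s}$, each of them contains more than $s/2$ good cells.

\emph{Step 2: crossing a good cell.}
Suppose that a straight route of length at least $2R$ passes through a good cell $Q$, and that $vR$ is below a small constant. We claim that every SCBS $y\in Q$ satisfies
\begin{equation}\label{eq:cross}
\sum_k\omega(x_k,y)\ge e^{-C_3R^2}/v,\qquad C_3=C_3(T,\alpha).
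\end{equation}
Take $\lfloor R/v\rfloor$ consecutive positions within distance $R$ of a point of $Q$. They lie within $2R$ of $z$ and within $3R$ of $y$, so
\[
-\log p(x_k,y)\le\sum_{y'\in\Phi}\log\Big(1+\frac{T(3R)^\alpha}{\|x_k-y'\|^\alpha}\Big).
\]
Each $y'\notin B(z,4R)$ contributes at most $Cg_Q(y')$, for a total of at most $CR^2$. Since $Q$ is good, $B(z,4R)$ contains at most $CR^2$ SCBSs. For each of them, discard the chosen position closest to it. As $vR$ is small, at least $R/(4v)$ positions remain.

By the triangle inequality, a position $j$ steps away from the one discarded for $y'$ is at distance at least $jv/2$ from $y'$. So the contribution of $y'$, summed over the remaining positions, is at most
\[
2\int_0^\infty\log\Big(1+T\Big(\frac{6R}{\tau v}\Big)^\alpha\Big){\rm d}\tau\le\frac{CR}v .
\]
The average of $-\log p(x_k,y)$ over these positions is therefore at most $C_3R^2$. Now \eqref{eq:cross} follows from $\omega\ge p$, Jensen's inequality and $R\ge4$.

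\emph{Step 3: the barriers.}
Let $q=\lfloor R^2/4\rfloor$ and $H=\lceil1/(bq)\rceil$. Split the library into bundles $(j,l)$ of at most $L$ files, with $2\le j\le H+1$ and $1\le l\le q$. Call a row of cells a \emph{base row} if its index is $0$ modulo $4H$, and a \emph{middle row} if its index is $2H$ modulo $4H$.

Let $d(Q)$ be the least number of good cells on a path from a base row to $Q$, counting both ends. In a good cell with $d(Q)=j\in[2,H+1]$, let $q$ SCBSs store the bundles $(j,1),\dots,(j,q)$. Repeat the construction with columns in place of rows, using $q$ other SCBSs of each good cell.

Consider a \emph{stretch} of $\lceil8HR/v\rceil+1$ consecutive positions. Its extent in one coordinate is at least $(4H+1)R$. By symmetry, we may assume that it meets a base row and a cell $Q^*$ of a middle row. Any path from $Q^*$ to a base row contains a self-avoiding path of $2H$ cells starting at $Q^*$. By Step 1, $d(Q^*)\ge H+1$ with probability at least $1-2^{1-2H}$.

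On this event, follow the cells met by the stretch from the base row to $Q^*$. The value of $d$ starts at most $1$. It can rise only on entering a good cell, and then only by $1$. So the stretch meets a good cell of each value $2,\dots,H+1$. By \eqref{eq:Lam} and \eqref{eq:cross}, every file collects weight at least $e^{-C_3R^2}/v$ on the stretch.

\emph{Step 4: choice of $R$.}
Take
\[
R^2=\max\Big\{121,\ \frac1{C_3}\log\frac1{2v\xi}\Big\},\qquad J=\lceil2v\xi e^{C_3R^2}\rceil .
\]
Then $vR$ is small if $v_*$ is. After $J$ disjoint stretches, $O_i\le e^{-2\xi}+J2^{1-2H}$, which is at most $\epsilon$ for small $b$. The number of transmissions is at most $CJ/(bRv)$. If $R>11$, then $J=1$ and $t\le CR$, so this is at most $C/(bvt)$. If $R=11$, then $2v\xi e^{C_3R^2}\ge1$ and hence $J\le Cv\xi$, so it is at most $C\xi/b$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:fin}}
Under $\mathcal{P}1$ we have $Z_n=\E\exp(-b\sum_kW(x_k))$, so the lower bound is Theorem~\ref{th:conv}. That theorem also gives $Z_n\ge e^{-E^*bn}$. Events of probability at most $e^{-cn^{4/3}}$ are therefore negligible. Below, $n$ is large and constants may depend on $v,K,T,\alpha$.

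Let $d_1(x)\le d_2(x)\le\cdots$ be the distances from $x$ to the SCBSs, so that
\[
e^{-W(x)}=1-\prod_{j\ge2}\big(1+T(d_1/d_j)^\alpha\big)^{-1}.
\]
We use two consequences of this formula.
\begin{itemize}
\item[(i)] $W\le\log(1+(d_2/d_1)^\alpha/T)$.
\item[(ii)] If each distance is multiplied by a factor in $[e^{-t},e^t]$, then $W$ changes by at most $2\alpha t$.
\end{itemize}
For (i), keep only the factor $j=2$. For (ii), note that the ordered distances change by factors in the same range. The right side of the formula increases in each ratio $d_1/d_j$, and as a function of $T$ it is concave and vanishes at $0$. So it changes by a factor of at most $e^{2\alpha t}$.

\emph{Step 1: balancing.}
Fix an integer $\beta\ge2\alpha+3$ and let
\[
W'(x)=W(x)\one\{d_1(x)\ge n^{-\beta},\ d_2(x)\le n^{2/3}\}.
\]
By (i), $W'\le C\log n$. Let $W''(x)$ be the infimum of $W'$ over the square containing $x$ in a grid of mesh $n^{-\beta-2}$.

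Tile the plane by blocks of side $n$. Call a block \emph{regular} if at most $n^3$ SCBSs lie within distance $(v+2)n$ of it. A route defines a vector indexed by the SCBSs $y$ of the block, whose entry is the sum of $W''(x_k)$ over the positions served by $y$. Each entry is at most $Cn^{2/3}\log n$, and the entries sum to at most $Cn\log n$. So the norm is at most $Cn^{5/6}\log n$.

The vector vanishes unless the route comes within $n^{2/3}$ of the block. In that case, it is determined by the location of each $x_k=x+k\mathbf v$ relative to the grid lines and to the bisectors of pairs of SCBSs in the above neighborhood. For a regular block, these conditions define polynomially many hyperplanes in $(x,\mathbf v)$. Hence the number of different vectors is polynomial in $n$.

Fill the caches of each regular block by Lemma~\ref{le:bal}, with $l=L$ and $q=K$, and fill the other caches arbitrarily. A route involves $O(1)$ blocks. Outside a negligible event, they are all regular and $d_2(x_k)\le n^{2/3}/2$ for all $k$. Let $\zeta_k=\one\{d_1(x_k)\ge2n^{-\beta}\}$. Then (ii) gives $W''(x_k)\ge\zeta_kW(x_k)-Cn^{-2}$, so for every file
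\begin{equation}\label{eq:fin}
\Lambda_i\ge b\sum_k\zeta_kW(x_k)-Cn^{5/6}(\log n)^{3/2}.
\end{equation}

\emph{Step 2: removing the indicators.}
The discs $B_k=B(x_k,1/n)$ are disjoint. Let $\mathcal G$ be the $\sigma$-field generated by the counts $\Phi(B_k)$ and by the SCBSs outside these discs. Given $\mathcal G$, the SCBSs inside the discs are independent and uniform in their discs.

Let $V_k$ be the value of $W(x_k)$ after moving the SCBSs of each $B_j$, $j\ne k$, to its center. By (ii), $|V_k-W(x_k)|\le C/n$. The pairs $(V_k,\zeta_k)$ are independent given $\mathcal G$.

Consider the event that, for every $k$, $\Phi(B_k)\le n^2$ and at least two SCBSs lie within distance $n$ of $x_k$ after these moves. It belongs to $\mathcal G$, and its complement is negligible. On this event, $d_1(x_k)\ge1/(2n^2)$ with conditional probability at least $3/4$. So (i) gives $\E[e^{-bV_k}\mid\mathcal G]\ge cn^{-3\alpha}$. On the other hand, $\P(\zeta_k=0\mid\mathcal G)\le4n^{4-2\beta}$. Hence
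\[
\E[e^{-b\zeta_kV_k}\mid\mathcal G]\le(1+C/n)\,\E[e^{-bV_k}\mid\mathcal G].
\]
Multiplying over $k$ and averaging gives $\E\exp(-b\sum_k\zeta_kW(x_k))\le CZ_n$. With \eqref{eq:fin}, this proves $O_i\le e^{o(n)}Z_n$ for all $i$.

\emph{Step 3: the limit $v\to\infty$.}
Let $W^R(x)$ be computed from the SCBSs in $B(x,R)$ only, with value $\infty$ if there are fewer than two. It decreases to $W(x)$ as $R\to\infty$. The variables $W^{v/3}(x_k)$ are independent, so
\[
Z_n\ge\big(\E e^{-bW^{v/3}(0)}\big)^n .
\]
The base tends to $e^{-E_\infty}$ as $v\to\infty$.

For the reverse bound, fix $\eta>0$ and $r\ge1$, and let $Y=\min\{W,r\}\one\{d_1\le r\}$. Let $Y^R(x)$ be its value computed from the SCBSs in $B(x,R)$. As in \eqref{eq:loc}, $Y\le Y^R\le Y+C_1I_R$. By \eqref{eq:far} with $\mu=1$, there is $R$ such that, for all $v>2R$ and all $n$, the event $C_1\sum_kI_R(x_k)>\eta n$ has probability at most $e^{-E_\infty n}$. For these $v$ the variables $Y^R(x_k)$ are independent. Since $W\ge Y\ge Y^R-C_1I_R$,
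\[
Z_n\le e^{\eta n}\big(\E e^{-bY(0)}\big)^n+e^{-E_\infty n}.
\]
Letting $r\to\infty$ and $\eta\to0$ proves the stated limit.

Finally, $(1-p)^b<1-bp$ for $0<p,b<1$, so $E_\infty>-\log(1-bM_1)$. The latter is the optimal exponent under infinite mobility, since Proposition~\ref{pr:bench}(a) gives the converse and even independent caching has $O_i=(1-bM_1)^n$. \hfill$\square$

\end{document}
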